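# Calculating Stability Radii of Min–Sum Problems with a Subquadratic Expected Number of Solver Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a binary min–sum problem with $n$ variables, $w$ of which have an unstable objective coefficient. Chakravarti and Wagelmans showed that the stability radius of an $\epsilon$–optimal solution can be found with $\mathcal O(w^2)$ calls to a solver for the problem. We give a randomized algorithm which always returns the exact radius and makes $\mathcal O(\min\{w^{4/3},n\})$ calls in expectation, uniformly in $\epsilon$ and the objective vector.

We also prove two lower bounds for algorithms which use the solver as a black box. They hold for coefficients unrestricted in sign, $\epsilon=1/(w+1)$ and a suitable $n$ polynomial in $w$. Every deterministic algorithm needs more than $w^2/4$ calls. Every randomized algorithm which, like ours, gives equal coefficients to variables with equal data needs $\Omega(w^{4/3})$ calls.

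**Keywords:** Stability radius, Sensitivity analysis, Binary programming, Fractional programming, Randomized algorithms, Oracle complexity

## 1 Introduction

We study the effort needed to measure the stability of an approximate solution of the min–sum problem

$$(P):\ \min\{c\cdot x \mid x\in X\},$$

where $X\subseteq\{0,1\}^n$ is fixed and $c\in\mathbb R^n$. We are given $\epsilon\ge0$ and an *$\epsilon$–optimal* solution $\bar x\in X$, which means that $c\cdot\bar x\le(1+\epsilon)\,c\cdot x$ for all $x\in X$.

The coefficients $c_1,\dots,c_w$, with $w\ge1$, may change and are called *unstable*. The *stability radius* of $\bar x$ is the supremum of all $\rho\ge0$ such that

$$(c+\delta)\cdot\bar x\le(1+\epsilon)(c+\delta)\cdot x\qquad\forall x\in X \tag{1}$$

whenever $|\delta_i|\le\rho$ for $i\le w$ and $\delta_i=0$ for $i>w$. We refer to this as the *unrestricted* case. In the *non–negative* case we have $c\ge0$, and only vectors $\delta$ with $c+\delta\ge0$ are considered. Sotskov, Leontev and Gordeev [12] survey the classical theory, and Friedlander [6] has recently studied the size of the radius under random costs.

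We measure effort in *calls*. In a call we choose an objective vector, and a solver returns a solution which minimizes it over $X$, with ties broken arbitrarily.

Chakravarti and Wagelmans [2] proved that $\mathcal O(w^2)$ calls suffice in both cases, so that the radius is computable in polynomial time whenever $(P)$ is polynomially solvable. They construct a parametric value function by the method of Eisner and Severance [5]. For a fixed rational $\epsilon$ this function has only $\mathcal O(w)$ pieces; the quadratic bound concerns the situation in which $\epsilon$ is part of the input.

The radius is also the value of a ratio problem. Hence one may use the Newton–Dinkelbach method [4], which was analyzed by Radzik [11]. Its accelerated version, due to Dadush, Koh, Natura and Végh [3], needs $\mathcal O(n\log n)$ calls. Parametric search [9] applies as well, but requires access to the operations of the solver. To our knowledge, the best published bound on the number of calls which does not depend on the numerical data is therefore $\mathcal O(\min\{w^2,n\log n\})$.

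In this paper we reduce this to $\mathcal O(\min\{w^{4/3},n\})$ expected calls, in both cases and for every $\epsilon\ge0$ (Theorems 2.1 and 2.2). The main point is the exponent $4/3$; the bound $\mathcal O(n)$ follows from standard arguments.

We then prove two black–box lower bounds. They concern the unrestricted case, a rational $\epsilon$ whose reduced denominator exceeds $w$, and sufficiently many stable variables. First, deterministic algorithms need more than $w^2/4$ calls, whatever objective vectors they use (Theorem 3.1). So, as a function of $w$ alone, the order of the bound in [2] cannot be improved without randomization. Second, the exponent $4/3$ is optimal among randomized algorithms which treat variables with identical data alike (Theorem 3.2).

Our algorithm follows a Newton step by a call in a random direction away from the parametric line. The exponent comes from the geometry of the planar grid. Har–Peled and Lidický [7] showed that the $w\times w$ grid has $\Theta(w^{4/3})$ convex layers, and we borrow their idea of measuring progress in short integer directions. We combine it with a planar analogue of the isolation lemma of Mulmuley, Vazirani and Vazirani [10]. Our counting argument is similar in spirit to the smoothed analysis of Pareto sets by Beier, Röglin and Vöcking [1].

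The lower bounds use the familiar device of moving the answer by ever smaller amounts; see Wang, Chen and Xia [13] for a recent application to scalar root finding. The additional difficulty here is that a call may change all $n$ coefficients.

## 2 Calculating stability radii with random directions

We first describe an algorithm for a ratio problem. It is then analyzed and applied to the two cases.

### 2.1 A ratio problem

Consider the unrestricted case and define

$$A(x)=(1+\epsilon)\,c\cdot x-c\cdot\bar x,\qquad k(x)=\sum_{i=1}^w|x_i-\bar x_i|,\qquad m(x)=\sum_{i=1}^w x_i .$$

These functions are affine on $\{0,1\}^n$, and $A\ge0$ on $X$. Inequality (1) can be written as $\sum_{i\le w}\delta_i(\bar x_i-(1+\epsilon)x_i)\le A(x)$. For binary values we have $|\bar x_i-(1+\epsilon)x_i|=|x_i-\bar x_i|+\epsilon x_i$. Hence the largest possible left hand side is $\rho\,(k(x)+\epsilon m(x))$, and the stability radius equals

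$$\min_{x\in X}\ \frac{A(x)}{k(x)+\epsilon m(x)}. \tag{2}$$

Throughout, a ratio with denominator zero is read as $\infty$. Formula (2) restates Theorem 2.1 of [2].

We will solve the following problem $(Q)$. The data are an integer $W\ge2$, numbers $\theta\in[0,1]$ and $r_1\ge0$, and affine functions $a,z_1,z_2$ such that

$$a(x)\ge0,\qquad z(x)=(z_1(x),z_2(x))\in\{0,\dots,W\}^2\qquad\forall x\in X.$$

Put $b=z_1+\theta z_2$ and call $a(x)/b(x)$ the *ratio* of $x$. The task is to find the minimum of $r_1$ and all ratios. Note that for any $\lambda\in\mathbb R^2$, one call maximizes $\lambda\cdot z(x)-a(x)$ over $X$.

To bring (2) into this form, take $W=\max\{w,2\}$ and

$$(a,z_1,z_2,\theta)=\begin{cases}(A,\,k,\,m,\,\epsilon)&\text{if }\epsilon\le1,\\ (A/\epsilon,\,m,\,k,\,1/\epsilon)&\text{if }\epsilon>1.\end{cases} \tag{3}$$

Let $\epsilon'=\epsilon$ if $0<\epsilon<1$, and $\epsilon'=1$ otherwise. Then $r_1=1+(2+\epsilon)\|c\|_1/\epsilon'$ exceeds every finite ratio. So the answer to $(Q)$ is the stability radius, except that the answer $r_1$ signals an infinite radius.

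We now define the random directions. For each $Z\in\{1,2,4,\dots\}$ with $Z\le2W$, let

$$L=\lceil 20Z^{1/2}W^{-1/6}\rceil,\qquad K=\lceil LW/Z\rceil,\qquad U_Z=\{K+1,\dots,2K\}\times\{1,\dots,L\}.$$

We have $L\le30W$ and $K\le LW$, and it follows that

$$LW\le KZ\le3LW,\qquad KL\ge400W^{2/3},\qquad u_1+u_2\le90W^2\quad\forall u\in U_Z. \tag{4}$$

Part (a) of the next lemma goes back to Jarník [8]; we include its short proof.

**Lemma 2.1** *Let $S\subseteq\{0,\dots,W\}^2$ be non–empty.*

*(a) The polygon $\operatorname{conv}S$ has at most $16W^{2/3}$ vertices.*

*(b) If $u$ is uniform on $U_Z$, then with probability at least $3/4$ the function $u\cdot z$ has a unique maximizer $z\in S$.*

**Proof.** We may assume $|S|>1$, and we regard a segment as having two edges with opposite normals. Let $p^1,\dots,p^\ell$ be those primitive integer outer normals of edges which have two positive components.

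The edge with normal $p^i$ spans at least $p^i_2$ horizontally and at least $p^i_1$ vertically. These edges form a monotone chain, so $\sum_i(p^i_1+p^i_2)\le2W$. Put $\tau=(2W)^{1/3}$. At most $\tau^2/2$ of the normals have component sum at most $\tau$, and at most $2W/\tau$ have a larger sum. Hence $\ell\le3W^{2/3}$. The same holds in the other three quadrants, and at most four edges are parallel to an axis. This gives (a).

The maximizer fails to be unique only if $u$ is a positive integer multiple of some $p^i$. Write $\|p\|=\max\{p_1/(2K),\,p_2/L\}$ and order the normals by non–decreasing $\|p^i\|$. For any $\eta>0$, at most $2KL\eta^2$ positive integer vectors satisfy $\|p\|\le\eta$. Therefore $i\le2KL\|p^i\|^2$.

It follows that $U_Z$ contains at most $1/\|p^i\|\le\sqrt{2KL/i}$ multiples of $p^i$. By (4), the probability of failure is at most

$$\frac1{KL}\sum_{i=1}^{\ell}\sqrt{\frac{2KL}{i}}\le\sqrt{\frac{8\ell}{KL}}\le\sqrt{\frac{24}{400}}<\frac14 .$$

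□

The algorithm performs the following steps for $t=1,2,\dots$, where $V_t(x)=r_tb(x)-a(x)$.

1. Find $x^t\in X$ maximizing $V_t$. Put $h_t=V_t(x^t)$ and $b_t=b(x^t)$. If $h_t\le0$, return $r_t$.
2. If $b_t<1$, put $y^t=x^t$. Otherwise, take the power of two $Z$ with $Z\le b_t<2Z$, draw a fresh $u$ uniformly from $U_Z$, and find $y^t\in X$ maximizing $V_t(x)+3h_t\,u\cdot z(x)$. We refer to this call as a *probe*.
3. Let $r_{t+1}$ be the smaller of the ratios of $x^t$ and $y^t$.

If $h_t>0$, then $b_t>0$ and $r_{t+1}\le r_t-h_t/b_t$. So each $r_t$ is either $r_1$ or a ratio below $r_1$. If $h_t\le0$, no ratio is below $r_t$. The returned value is therefore always correct.

If $h_t>0$, we also have $h_t\ge V_t(x^{t+1})=h_{t+1}+(r_t-r_{t+1})b_{t+1}$. This yields Radzik's inequality [11]

$$\frac{h_{t+1}}{h_t}+\frac{b_{t+1}}{b_t}\le1. \tag{5}$$

Thus $h_t$ and $b_t$ strictly decrease as long as $h_t$ remains positive. In particular, there are at most $(W+1)^2$ iterations. All of this remains true if some probes are omitted, that is, replaced by $y^t=x^t$.

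### 2.2 Unrestricted objective coefficients

It remains to count the iterations. Call a solution $x$ *steep* if $b(x)\ge1$. Every other solution has $z_1(x)=0$. Call iteration $t$ *main* if $h_t>0$ and $x^t$ is steep. The main iterations come first, and at most $W+1$ iterations follow them.

We may assume that a steep solution exists. Let $\rho^+$ be the smallest ratio of a steep solution, and define

$$\beta(x)=a(x)-\rho^+b(x),\qquad\Delta_t=r_t-\rho^+ .$$

Then $V_t=\Delta_tb-\beta$, and $\beta\ge0$ on steep solutions. In a main iteration the ratio of $x^t$ is below $r_t$, so $\Delta_t>0$. Evaluating $V_t$ at a steep solution with ratio $\rho^+$ and at $x^t$ gives

$$0<\Delta_t\le h_t\le\Delta_tb_t\le2W\Delta_t. \tag{6}$$

If $x\in\{x^t,y^t\}$ is steep, then $\Delta_{t+1}\le\beta(x)/b(x)\le\beta(x)$. Hence, if iteration $t+1$ is main,

$$h_{t+1}\le2W\beta(x). \tag{7}$$

For $\tau\ge0$ define the non–empty set

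$$S(\tau)=\{z(x)\mid x\in X\text{ is steep},\ \beta(x)\le\tau\},$$

and put $\Lambda=300W^3$. The next lemma says when a probe makes progress.

**Lemma 2.2** *Let $t$ be a main iteration with probe direction $u$, and let $0\le\sigma\le h_t$. Suppose that $u\cdot z$ has a unique maximizer over $S(\Lambda h_t)$ and that this maximizer lies in $S(\sigma)$. Then $y^t$ is steep and $\beta(y^t)\le\sigma$.*

**Proof.** Write $y=y^t$. Comparing $y$ with $x^t$ in the probe gives

$$V_t(y)+3h_t\,u\cdot z(y)\ge h_t+3h_t\,u\cdot z(x^t). \tag{8}$$

Since $V_t(y)\le h_t$, we obtain $u\cdot z(y)\ge u\cdot z(x^t)$.

Suppose that $y$ is not steep, so that $z_1(y)=0$ and $\theta z_2(y)<1$. If $\theta z_2(x^t)\ge1$, then $z_2(x^t)>z_2(y)$, and hence $u\cdot z(x^t)>u\cdot z(y)$. Otherwise $z_1(x^t)>b_t-1\ge Z-1$, so $z_1(x^t)\ge Z$ and

$$u\cdot z(x^t)>KZ\ge LW\ge u\cdot z(y).$$

Both cases give a contradiction. Hence $y$ is steep.

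By (4) and (8) we have $V_t(y)\ge-270W^3h_t$. Together with (6) this gives

$$\beta(y)=\Delta_tb(y)-V_t(y)\le2Wh_t+270W^3h_t\le\Lambda h_t .$$

Thus $z(y)\in S(\Lambda h_t)$.

Now let $x$ be a steep solution with $\beta(x)\le\sigma$ for which $z(x)$ is the unique maximizer. Then $V_t(x)\ge-\sigma\ge-h_t$. Comparing $y$ with $x$ in the probe yields

$$3h_t\,\big(u\cdot z(x)-u\cdot z(y)\big)\le V_t(y)-V_t(x)\le2h_t .$$

By integrality $u\cdot z(y)\ge u\cdot z(x)$, and by uniqueness $z(y)=z(x)$. The left inequality now reads $V_t(y)\ge V_t(x)$. Since $b(y)=b(x)$, this means $\beta(y)\le\beta(x)\le\sigma$.

□

Call a main iteration *fast* if $h_{t+1}\le h_t/\sqrt W$, and *slow* otherwise. By (5), a slow iteration has $b_{t+1}<(1-W^{-1/2})b_t$. As $1\le b_t\le2W$ in main iterations, at most $1+\sqrt W\ln(2W)$ iterations are slow. So all but $\mathcal O(W)$ iterations are fast.

Call an interval *short* if it is contained in $[\eta,2W\Lambda\eta]$ for some $\eta>0$. Since $2W\Lambda\le W^{14}$, at most 29 fast iterations have their value $h_t$ in a given short interval.

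**Lemma 2.3** *The expected number of iterations is $\mathcal O(W^{4/3})$.*

**Proof.** Fix $Z$, and let *phase $Z$* consist of the main iterations with $Z\le b_t<2Z$. For $u$ uniform on $U_Z$, define

$$M_u(\tau)=\max_{z\in S(\tau)}u\cdot z,\qquad F(\tau)=\mathbb E\,M_u(\tau).$$

The function $F$ is a non–negative, non–decreasing, right–continuous step function. For every integer $j\ge0$ for which it exists, let $\sigma_j$ be the least $\tau\ge0$ with $F(\tau)\ge j/4$. These numbers do not depend on the run of the algorithm.

Let $t_0$ be the first iteration of the phase. By (6) we have $h_{t_0}\le2Z\Delta_{t_0}$. So every $x\in X$ with $b(x)\ge4Z$ satisfies

$$\beta(x)=\Delta_{t_0}b(x)-V_{t_0}(x)\ge2h_{t_0}-h_{t_0}=h_{t_0}. \tag{9}$$

The iterations of the phase with $\Lambda h_t\ge h_{t_0}$ have $h_t$ in one short interval, so at most 29 of them are fast.

Consider any other iteration $t$ of the phase. By (9), all $z\in S(\Lambda h_t)$ have $z_1<4Z$. By (4) it follows that $F(\Lambda h_t)\le8KZ+LW\le25LW$. Give this iteration the *index*

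$$j=\lfloor4F(\Lambda h_t)\rfloor\in\{0,\dots,100LW\}.$$

Then $\sigma_j\le\Lambda h_t$ and $F(\Lambda h_t)-F(\sigma_j)<1/4$. We count the iterations with a given index $j$ in two groups.

Those with $h_t\le2W\sigma_j$ have $h_t$ in the short interval $[\sigma_j/\Lambda,\,2W\sigma_j]$. At most 29 of them are fast.

Now suppose $h_t>2W\sigma_j$, and condition on everything that happened before $u$ is drawn. The difference $M_u(\Lambda h_t)-M_u(\sigma_j)$ is a non–negative integer with mean below $1/4$. So it vanishes with probability at least $3/4$. By Lemma 2.1(b), the maximizer over $S(\Lambda h_t)$ is unique with probability at least $3/4$.

With probability at least $1/2$ both events occur. In that case Lemma 2.2 applies with $\sigma=\sigma_j$, and by (7) all later main iterations $t'$ have $h_{t'}\le2W\sigma_j$. Hence the second group contains at most two iterations in expectation.

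Phase $Z$ therefore has at most $29+31(100LW+1)=\mathcal O(Z^{1/2}W^{5/6}+W)$ fast iterations in expectation. Summing over the powers of two $Z\le2W$ gives $\mathcal O(W^{4/3}+W\log W)=\mathcal O(W^{4/3})$.

□

For large $W$ there is a better bound, which does not use the probes. Its proof adapts an argument of Goemans reported in [11].

**Lemma 2.4** *Every run has $\mathcal O(n+W)$ iterations.*

**Proof.** If $W<\sqrt n$, the bound $(W+1)^2$ suffices. Otherwise, list every eleventh fast iteration as $t_1<\dots<t_{\ell+1}$. We may assume $\ell\ge1$, and we have to show that $\ell=\mathcal O(n)$.

For $i\le\ell$, inequalities (6) and (7) give $\beta(x^{t_i})>0$ and

$$\beta(x^{t_{i+1}})\le2Wh_{t_{i+1}}\le2W^{-4}h_{t_i+1}\le4W^{-3}\beta(x^{t_i})\le\beta(x^{t_i})/W .$$

Put $\xi^i=(x^{t_i},1)\in\{0,1\}^{n+1}$. Because $\beta$ is affine, the system

$$\pi\cdot(\xi^i-W\xi^{i+1})\ge0\quad(i<\ell),\qquad\pi\cdot\xi^\ell\ge1$$

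has a solution $\pi\in\mathbb R^{n+1}$. Its coefficients are integers of absolute value at most $W$. By Cramer's rule, applied to a minimal face, it has a solution whose components are at most $(n+1)!\,W^{n+1}$ in absolute value. For this solution,

$$W^{\ell-1}\le\pi\cdot\xi^1\le(n+2)!\,W^{n+1}.$$

Since $W\ge\max\{2,\sqrt n\}$, we obtain $\ell=\mathcal O(n)$.

□

Each iteration makes at most two calls. Every $r_t$ with $t>1$ is the ratio of a single solution, so for rational data all numbers have polynomial size. We have proved our main result.

**Theorem 2.1** *Let $(P)$ be a min–sum problem with unrestricted objective coefficients. For every $\epsilon\ge0$, the stability radius of an $\epsilon$–optimal solution can be computed exactly by a randomized algorithm which makes $\mathcal O(\min\{w^{4/3},n\})$ calls in expectation and $\mathcal O(\min\{w^2,n\})$ calls in every run. The implied constants are absolute. For rational data, the objective vectors used have polynomial size and the remaining work is polynomial.*

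### 2.3 Non–negative objective coefficients

In the non–negative case the solver may accept only non–negative objective vectors, so the probes require some care. As in [2], we begin by locating the radius between two consecutive coefficients.

Each $\delta_i$ with $i\le w$ now ranges over $[-\min\{\rho,c_i\},\rho]$. Hence (1) holds for all permitted $\delta$ if and only if

$$A(x)-\sum_{i=1}^w\Big(\rho\,\bar x_i(1-x_i)+\min\{\rho,c_i\}(1+\epsilon-\bar x_i)x_i\Big)\ge0\qquad\forall x\in X. \tag{10}$$

Every $x_i$ has a non–negative coefficient in (10), so one call tests a given $\rho\ge0$. With $\mathcal O(1+\log w)$ calls, binary search finds the largest $\alpha\in\{0,c_1,\dots,c_w\}$ which passes the test.

Let $J=\{i\le w\mid c_i>\alpha\}$ and $\alpha'=\min_{i\in J}c_i$, where $\alpha'=\infty$ if $J=\emptyset$. For $\alpha\le\rho\le\alpha'$, condition (10) reads $\rho\,(k'(x)+\epsilon m'(x))\le A'(x)$, with

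$$k'(x)=\sum_{i=1}^w\bar x_i(1-x_i)+\sum_{i\in J}(1-\bar x_i)x_i,\qquad m'(x)=\sum_{i\in J}x_i,$$

$$A'(x)=A(x)-\sum_{i\le w,\ i\notin J}c_i(1+\epsilon-\bar x_i)x_i .$$

Both $k'$ and $m'$ take values in $\{0,\dots,w\}$. Since $\alpha$ passes the test, $A'\ge0$ on $X$ and the minimum of $A'/(k'+\epsilon m')$ is at least $\alpha$. If $\alpha'$ is finite, it fails the test, so the minimum is below $\alpha'$. This minimum is therefore the stability radius.

We have again obtained a problem $(Q)$. If $\alpha\le r_1\le\alpha'$, every call in Step 1 is a test of (10) with $\rho=r_t$, and so it has a non–negative objective vector.

If $J=\emptyset$, take $a=A'$, $z=(k',0)$, $\theta=0$ and $r_1=1+(2+\epsilon)\|c\|_1$, and omit all probes. There are at most $w+1$ iterations, because $b_t$ is a strictly decreasing integer. As before, the answer $r_1$ signals an infinite radius.

If $J\ne\emptyset$, use (3) with $A',k',m'$, take $r_1=\alpha'$, and omit the probe as long as $h_t>h_1/(2W\Lambda)$. This adds one short interval to the count in Lemma 2.3 and does not affect Lemma 2.4. Whenever a probe is made, we have $t\ge2$ and

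$$\alpha'-r_t\ge r_1-r_2\ge h_1/(2W)\ge\Lambda h_t .$$

The probe minimizes $A'-\mu_1k'-\mu_2m'$ for certain $\mu_1,\mu_2\ge0$. By (3) and (4),

$$\mu_1+\mu_2=(1+\epsilon)r_t+3\max\{1,\epsilon\}\,h_t(u_1+u_2)\le(1+\epsilon)\alpha' .$$

So for $i\in J$ the coefficient of $x_i$ is at least $(1+\epsilon)c_i-\mu_1-\mu_2\ge0$. For the other $i\le w$ it is $\bar x_i(c_i+\mu_1)$, and for $i>w$ it is $(1+\epsilon)c_i$. All coefficients are non–negative, which proves the following result.

**Theorem 2.2** *The conclusions of Theorem 2.1 also hold for min–sum problems in the non–negative case, with an algorithm that calls the solver only on non–negative objective vectors.*

### 2.4 Extensions

The analysis needs only a bound $W$ on the two integer functions in the denominator. If every feasible solution is known to have at most $\kappa\ge1$ ones among its unstable components, we can take $W=2\kappa$. This gives $\mathcal O(\kappa^{4/3})$ expected calls, plus $\mathcal O(\log w)$ in the non–negative case. For example, consider an $\epsilon$–optimal path in a simple graph with $\kappa$ nodes and non–negative lengths, all of them unstable. Its stability radius is found with $\mathcal O(\kappa^{4/3})$ shortest path computations in expectation.

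In the unrestricted case we can also treat bounds $|\delta_i|\le\rho\,\omega_i$ with positive integer weights $\omega_i$. Multiplying the $i$th terms of $k$ and $m$ by $\omega_i$ gives $\mathcal O((\sum_i\omega_i)^{4/3})$ expected calls.

## 3 Lower bounds on the number of calls

In this section the coefficients are unrestricted in sign. An algorithm knows $n,w,c,\epsilon$ and $\bar x$, and may compute without limit, but it learns about $X$ only through calls. We assume that $w\ge2$ and that $\epsilon=E/D$ with coprime positive integers $E$ and $D>w$. An example is $\epsilon=1/(w+1)$.

### 3.1 A family of instances

Let $s=\lfloor w/2\rfloor$ and

$$G=\{0,\dots,s\}\times\{0,\dots,w-s\},\qquad N=|G|>w^2/4 .$$

The unstable variables have cost zero, and $\bar x$ has ones in the first $s$ of them. For $v=(p,q)\in G$, let $\xi^v\in\{0,1\}^w$ arise from the unstable part of $\bar x$ by flipping its first $p$ ones and its first $q$ zeros. Then $k=p+q$ and $m=s-p+q$. Define the affine function

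$$B(v)=D(k+\epsilon m)=D(p+q)+E(s-p+q).$$

Its values on $G$ are positive integers, at most $R=(D+E)w$. They are also distinct. Indeed, $B(v)$ determines $m$ modulo $D$. As $0\le m\le w<D$, it determines $m$, and hence $k$ and $v$.

Put $M=30RN^2$ and $H=MR$. The stable variables are the following:

- one variable with cost $C=s(D+E)$, which is the only stable variable used by $\bar x$;
- one *marker* variable with cost $C/(1+\epsilon)$;
- for each $l=1,\dots,N$, a *pool* of $NH$ variables with cost $(M+1)^{-l}$.

Thus $n=w+2+N^2H$, which is polynomial in $D+E$. For $\epsilon=1/(w+1)$ it is polynomial in $w$.

Let $v\in G$, and let $g\in\{0,\dots,M\}^N$ be a vector of digits. A solution has *type* $(v,g)$ if its unstable part is $\xi^v$ and its stable part consists of the marker and exactly $g_lB(v)$ variables from each pool $l$. Its ratio in (2) is

$$(D+E)\sum_{l=1}^Ng_l(M+1)^{-l}. \tag{11}$$

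This increases strictly with $g$ in lexicographic order. It is smaller than the ratio $D+E$ of $\bar x$.

Our sets $X$ consist of $\bar x$ and some solutions which have a type. All these solutions satisfy $A\ge0$, so $\bar x$ is $\epsilon$–optimal.

For $f:G\to\mathbb R$ and $\eta\in\mathbb R^N$, write

$$\varphi(v,g)=f(v)+B(v)\,\eta\cdot g .$$

This is the value of a solution of type $(v,g)$ when all variables of pool $l$ have coefficient $\eta_l$ and the other variables contribute $f(v)$. Both lower bounds rest on the fact that one type can hide many types with a smaller ratio.

**Lemma 3.1** *Let $f$, $\eta$, a non–empty set $S\subseteq G$ and digits $\gamma_1,\dots,\gamma_{j-1}$ be given, where $j\le N$. Call $\gamma\in\{0,\dots,M-1\}$ good if there are $v\in S$ and $g$ beginning with $(\gamma_1,\dots,\gamma_{j-1},\gamma+1)$ such that*

*(i) $\varphi(v,g)\le\varphi(v',g')$ for all $v'\in S\setminus\{v\}$ and all $g'$ beginning with $(\gamma_1,\dots,\gamma_{j-1},\gamma)$;*

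*(ii) if $f$ is affine, then $v$ is a vertex of $\operatorname{conv}S$.*

*Then at most $2RN$ values of $\gamma$ are not good.*

**Proof.** The minimum of $\eta\cdot g$ over all $g$ beginning with $(\gamma_1,\dots,\gamma_{j-1},\gamma)$ has the form $\tau(\gamma)=\tau_0+\eta_j\gamma$. Use this formula to define $\tau(\gamma)$ for all integers $\gamma$.

Let $v(\gamma)$ minimize $f(v)+B(v)\tau(\gamma)$ over $S$, with ties broken by smallest $B(v)$. If $f$ is affine, then $v(\gamma)$ is the unique lexicographic minimizer of two affine functions. It is then a vertex of $\operatorname{conv}S$.

Since $\tau$ is monotone, so is $B(v(\gamma))$. Hence $v(\gamma)$ changes at most $N-1$ times. For all but at most $2RN$ values of $\gamma$ we therefore have $v(\gamma-R)=v(\gamma+R)$. Take such a $\gamma$ and denote this point by $v$. For $v'\in S\setminus\{v\}$, consider

$$\psi(\gamma')=f(v')-f(v)+\big(B(v')-B(v)\big)\tau(\gamma').$$

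This function is affine, its slope has absolute value at least $|\eta_j|$, and it is non–negative at $\gamma\pm R$. So $\psi(\gamma)\ge R|\eta_j|\ge B(v)\eta_j$, which is equivalent to

$$f(v)+B(v)\tau(\gamma+1)\le f(v')+B(v')\tau(\gamma).$$

The left hand side equals $\varphi(v,g)$ for a vector $g$ attaining $\tau(\gamma+1)$. The right hand side is at most $\varphi(v',g')$ for every $g'$ in (i). Hence $\gamma$ is good.

□

### 3.2 Deterministic algorithms

Here we place no restriction on the objective vectors.

**Theorem 3.1** *Let $w\ge2$, and let $\epsilon>0$ be rational with reduced denominator greater than $w$. For the data of Subsection 3.1, every deterministic algorithm which computes the unrestricted stability radius, and accesses $X$ only through calls, makes at least*

$$N=(\lfloor w/2\rfloor+1)(\lceil w/2\rceil+1)$$

*calls in the worst case.*

**Proof.** We describe an adversary. After $j\le N-1$ calls it holds a set $X_j$ of solutions, a set $S\subseteq G$ of $N-j$ points, digits $\gamma_1,\dots,\gamma_j$, and $(N-j)H$ *free* variables in each pool. A *candidate* is a solution of type $(v,g)$ such that $v\in S$, the vector $g$ begins with $(\gamma_1,\dots,\gamma_j)$, and all its pool variables are free. The adversary maintains two properties.

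(a) Every answer given so far lies in $X_j$ and is optimal, for its call, among $X_j$ and all candidates.

(b) Every candidate has a smaller ratio than every member of $X_j$.

Both hold for $j=0$, with $X_0=\{\bar x\}$, $S=G$ and all pool variables free.

Suppose that call $j\le N-1$ has objective vector $\tilde c$. In each pool $l$, withdraw from the free variables the $H$ with the smallest coefficients in $\tilde c$. Let $\eta_l$ be the largest of these $H$ coefficients. Let $f(v)$ be the contribution of $\xi^v$ and the marker under $\tilde c$.

Since $M>2RN$, Lemma 3.1 provides a good digit $\gamma_j$, together with $v$ and $g$. Build a solution $x$ of type $(v,g)$ from the variables just withdrawn. Put $X_j=X_{j-1}\cup\{x\}$, delete $v$ from $S$, and answer with a minimizer of $\tilde c$ over $X_j$.

The solution $x$ and all new candidates were candidates before, so the earlier answers remain valid. A new candidate $x'$ of type $(v',g')$ uses in pool $l$ only coefficients of at least $\eta_l$, while $x$ uses only coefficients of at most $\eta_l$. Therefore

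$$\tilde c\cdot x\le\varphi(v,g)\le\varphi(v',g')\le\tilde c\cdot x'.$$

This proves (a), and (b) follows from (11).

If the algorithm stops after $j\le N-1$ calls, a candidate $x'$ still exists. By (a), all answers are valid for both $X_j$ and $X_j\cup\{x'\}$. By (b), these two sets give different stability radii, so the algorithm is wrong on one of them.

□

### 3.3 Randomized algorithms

Say that two variables have *equal data* if they have the same $c_i$, the same $\bar x_i$, and are both stable or both unstable. An algorithm is *symmetric* if, in every call, variables with equal data receive equal coefficients. It may otherwise change all coefficients freely, including the stable ones. The algorithm of [2], bisection, the Newton–Dinkelbach methods of [3, 11] and our algorithm are all symmetric.

**Theorem 3.2** *Let $w$, $\epsilon$ and the data be as in Theorem 3.1. There is an integer $T>w^{4/3}/64$ with the following property. For every symmetric randomized algorithm which accesses $X$ only through calls, there are a set $X$ and a solver for which the probability of returning the unrestricted stability radius after fewer than $T$ calls is at most $1/10$.*

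**Proof.** Let $S_1=G$, and obtain $S_{j+1}$ from $S_j$ by deleting the vertices of $\operatorname{conv}S_j$. Let $S_T$ be the last non–empty set. By Lemma 2.1(a),

$$N\ge T\ge\frac{N}{16w^{2/3}}>\frac{w^{4/3}}{64}.$$

Draw $\gamma_1,\dots,\gamma_T$ independently and uniformly from $\{0,\dots,M-1\}$. Put $Y_0=\{\bar x\}$. For $1\le j\le T$, let $Y_j$ consist of all solutions of a type $(v,g)$ with $v\in S_j\setminus S_{j+1}$ and $g$ beginning with $(\gamma_1,\dots,\gamma_{j-1},\gamma_j+1)$. Let $X=Y_0\cup\dots\cup Y_T$. The solver finds the first set $Y_j$ which contains an optimal solution, and returns the lexicographically first optimal solution in it.

Fix the random choices of the algorithm. By symmetry, in every call the value of a solution of type $(v,g)$ is $\varphi(v,g)$, for some $\eta$ and some affine $f$.

We reveal the digits one at a time. Let $j<T$, and suppose that the first $j-1$ answers are determined by the revealed digits $\gamma_1,\dots,\gamma_{j-1}$. Then so is the objective vector of call $j$, if that call is made. Apply Lemma 3.1 to it with $S=S_j$. With probability at least $1-2RN/M$, the digit $\gamma_j$ is good.

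In that case the point $v$ of the lemma is a vertex of $\operatorname{conv}S_j$. So the solutions of type $(v,g)$ belong to $Y_j$, and they are at least as good as all members of $Y_{j+1},\dots,Y_T$. The answer is then determined by $Y_0,\dots,Y_j$, and hence by $\gamma_1,\dots,\gamma_j$. This continues the induction.

The probability of meeting a digit which is not good in the first $T-1$ calls is at most $2RN^2/M=1/15$. This event depends only on $\gamma_1,\dots,\gamma_{T-1}$. Outside it, any output given after fewer than $T$ calls is also determined by these digits.

The stability radius, however, is the value of (11) at $g=(\gamma_1,\dots,\gamma_{T-1},\gamma_T+1,0,\dots,0)$. It takes $M$ different values as $\gamma_T$ varies. So the probability of a correct output after fewer than $T$ calls is at most $1/15+1/M\le1/10$. Averaging over the random choices of the algorithm shows that the same bound holds for some fixed $X$.

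□

Theorems 2.1 and 3.2, together with Theorem 3.1 and the upper bound of [2], can be summarized as follows.

**Theorem 3.3** *Consider min–sum problems with $w$ unstable coefficients, unrestricted in sign, and take the worst case over $n$, $\epsilon$, the instance and the solver. The number of black–box calls needed to compute the stability radius is $\Theta(w^2)$ for deterministic algorithms. It is $\Theta(w^{4/3})$ in expectation for symmetric randomized algorithms which are always correct.*

We do not know whether a randomized algorithm which is not symmetric can achieve an exponent below $4/3$.
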